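# The role of the delay in estimating the minimal backward error in LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiránek and Titley-Peloquin bound the minimal backward error of an LSQR iterate from both sides, and tighten the bounds by running $d$ further iterations. We determine what this delay can gain, assuming exact arithmetic and full column rank. One of the undelayed upper bounds met during the wait always exceeds the delayed one by at most the factor $\sqrt{2(d+1)/(d+2)}$, which is sharp for every $d$. The delayed lower bound is relatively as accurate as the Hestenes–Stiefel energy norm estimate with the same delay, up to a sharp factor $\sqrt3/2$. We then give an undelayed upper bound that costs $\mathcal O(1)$ flops and storage per iteration. It reaches $\sqrt7\,\varepsilon$ no later than any rule that sees only the bidiagonalization can certify an LSQR iterate with backward error at most $\varepsilon$.

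**Keywords** linear least squares, LSQR, stopping criteria, backward error, Stieltjes strings.

**Mathematics Subject Classification** 65F10, 65F20, 65F50.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $A^Tb\ne0$. We consider the least squares (LS) problem
$$\min_x\|b-Ax\|,$$
solved by LSQR [13] from $x_0=0$ in exact arithmetic. One would like to stop once the minimal backward error $\mu$ of an iterate is below a tolerance [1].

Since $\mu$ is expensive, Jiránek and Titley-Peloquin [9] introduced bounds $\underline\mu_d(x_k)\le\mu(x_k)\le\bar\mu_d(x_k)$. These become available at step $k+d$ and cost $\mathcal O(k+d)$ flops. They improve as $d$ grows, but the $d$ extra steps also produce $d$ new iterates, each with an undelayed bound of its own. *If the aim is to stop, does it ever pay to look back?* For a decreasing error measure the newest iterate is always the best. The backward error need not decrease, and we shall see that the delayed bound for an old iterate can be arbitrarily smaller than the bound for the newest one. Nevertheless, we prove that delays of any length gain less than a factor $\sqrt2$ over applying the undelayed test at every step.

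Later work has addressed other aspects of estimating $\mu$. The Karlson–Waldén estimate [10] is within a factor $\sqrt2$ of $\mu$ [4], but is itself expensive. The three standard simple upper bounds can all be poor at once [5]. Hallman and Gu [7] obtain inexpensive estimates from the bidiagonalization. Sketching gives good estimates and lower bounds [2, 6], while upper bounds have proved harder [6]. Adaptive delays have been developed for the energy norm of the error [11, 14]. We know of no earlier result that compares a practical backward error test with the best possible one on every problem.

Section 2 collects the properties of LSQR that we need, and Section 3 expresses all the bounds through one variational problem. The delay in the upper bound is treated in Section 4, and the delay in the lower bound in Section 5. Section 6 gives the bound of constant cost. Section 7 proves that the resulting criteria are near optimal, with or without prior bounds on the singular values and on the minimal residual.

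We write $\|\cdot\|$ for the 2-norm, $P_A$ for the orthogonal projector onto the range of $A$, $e_i$ for the $i$-th unit vector, and $z_+\equiv\max\{z,0\}$.

## 2 Algorithm LSQR

The Golub–Kahan process generates matrices $U_j$ and $V_j$ with orthonormal columns $u_i$ and $v_i$ such that
$$\beta_1u_1=b,\qquad AV_j=U_{j+1}B_j,\qquad A^TU_{j+1}=V_{j+1}\bar B_j^T .$$
Here $B_j\in\mathbb R^{(j+1)\times j}$ is lower bidiagonal and $\bar B_j\equiv[B_j,\alpha_{j+1}e_{j+1}]$. The iterate $x_j$ minimizes the residual norm over $\operatorname{range}(V_j)=\mathcal K_j(A^TA,A^Tb)$.

Let $r_j\equiv b-Ax_j$, and let $q$ be the first index with $A^Tr_q=0$. For $j<q$, the matrix $\bar B_j$ is nonsingular, $A^Tr_j$ is a nonzero multiple of $v_{j+1}$, and $r_0,\dots,r_j$ is a basis of $\operatorname{range}(U_{j+1})$. The space $\operatorname{range}(V_q)$ is invariant under $A^TA$.

We work with the scalars
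$$\tau_i\equiv\|r_i\|^2,\qquad \phi_i^2\equiv\tau_{i-1}-\tau_i>0,\qquad \pi_i\equiv\|A^Tr_i\|^{-2}\quad(i<q),$$
all of which LSQR supplies at no extra cost. Since $r_l\perp\operatorname{range}(AV_l)$,
$$r_i^Tr_l=\min\{\tau_i,\tau_l\}.\tag{1}$$
Hence $x_k^TA^Tr_i=(r_0-r_k)^Tr_i=\tau_i-\tau_k$ for $i<k$, and
$$\|x_k\|^2=\sum_{i<k}\pi_i(\tau_i-\tau_k)^2.\tag{2}$$
The energy norm of the error and its Hestenes–Stiefel estimate with delay $d$ [8, 9] are given by
$$\|P_Ar_k\|^2=\tau_k-\tau_q,\qquad\lambda_d^2(x_k)\equiv\tau_k-\tau_{k+d}.$$

The following lemma will supply our examples.

**Lemma 2.1.** *Any numbers $\tau_0>\dots>\tau_q\ge0$ and $\pi_0,\dots,\pi_{q-1}>0$ are produced by LSQR for some $b$ and some $A\in\mathbb R^{(q+1)\times q}$ of full column rank.*

*Proof.* The vectors $r_i\equiv\sum_{l=i+1}^q(\tau_{l-1}-\tau_l)^{1/2}e_l+\tau_q^{1/2}e_{q+1}$ satisfy (1), and $r_0,\dots,r_{q-1},e_{q+1}$ is a basis of $\mathbb R^{q+1}$. Put $b=r_0$, and define $A$ by $A^Tr_i=\pi_i^{-1/2}e_{i+1}$ for $i<q$ and $A^Te_{q+1}=0$.

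Let $x_k\equiv\sum_{i<k}\pi_i(\tau_i-\tau_k)A^Tr_i$. The vectors $Ax_k$ and $r_0-r_k$ have the same inner products with the basis, so $b-Ax_k=r_k$. By induction, $\mathcal K_k(A^TA,A^Tb)=\operatorname{span}\{e_1,\dots,e_k\}$. This space contains $x_k$ and is orthogonal to $A^Tr_k$, so $x_k$ is the LSQR iterate. □

## 3 The minimal backward error and its bounds

Fix $\theta\in(0,\infty]$, which we omit from the notation. For $1\le k<q$ let
$$\chi_k\equiv\theta^{-2}+\|x_k\|^2,\qquad\omega_k^2\equiv\tau_k/\chi_k .$$
By (2), $\chi_k$ increases and $\omega_k$ decreases with $k$.

The minimal backward error $\mu(x_k)$ is the least value of $\|[\Delta A,\theta\Delta b]\|_F$ for which $x_k$ solves the LS problem with data $A+\Delta A$ and $b+\Delta b$. (If $\theta=\infty$, then $\Delta b=0$.) For a matrix $C$ and a vector $r$ with $\|r\|^2=\tau_k$, define
$$\mu_*\equiv\min\{\omega_k,\ \sigma_{\min}([C,\ \omega_k(I-rr^\dagger)])\},$$
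$$F(\gamma)\equiv r^TC(C^TC+\gamma I)^{-1}C^Tr,\qquad \nu_*^2\equiv F(\omega_k^2)/\chi_k .$$

For $(C,r)=(A,r_k)$, Waldén, Karlson and Sun [15] proved that $\mu_*=\mu(x_k)$, and $\nu_*$ is the Karlson–Waldén estimate $\nu(x_k)$. Now let $r$ be the coordinate vector of $r_k$ in $U_{k+d+1}$. The choice $C=B_{k+d}$ defines $\underline\mu_d(x_k)$ and $\underline\nu_d(x_k)$, and $C=\bar B_{k+d}$ defines $\bar\mu_d(x_k)$. By [9, Theorem 5.1],
$$\underline\mu_d(x_k)\le\mu(x_k)\le\bar\mu_d(x_k).\tag{3}$$

We use the secular equation for $\mu$ (see [4, 6]) in the following form.

**Lemma 3.1.** *For $0<s<\omega_k$, the numbers $\mu_*-s$ and $F(\omega_k^2-s^2)-s^2\chi_k$ have the same sign, zero included.*

*Proof.* Let $N\equiv[C,\omega_k(I-rr^\dagger)]$ and $\gamma\equiv\omega_k^2-s^2$. Then $NN^T-s^2I=CC^T+\gamma I-rr^T/\chi_k$. The smallest eigenvalue of this matrix has the sign of
$$\chi_k-r^T(CC^T+\gamma I)^{-1}r=\chi_k-\frac{\tau_k-F(\gamma)}{\gamma}=\frac{F(\gamma)-s^2\chi_k}{\gamma}.\qquad\square$$

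For $0\le k\le l<q$, $0\le a<\tau_l$ and $\gamma>0$, define
$$S_k(\gamma;l,a)\equiv\min\Big\{\int_a^{\tau_0}f'^2+\gamma\sum_{i=0}^l\pi_if(\tau_i)^2\ :\ f(a)=0,\ f(\tau_k)=1\Big\}.\tag{4}$$
The minimum is over Lipschitz functions, and the minimizer is linear between the points $a,\tau_l,\dots,\tau_0$.

This is the energy of a string that is tied at $a$ and carries masses $\pi_i$ at the points $\tau_i$. The connections of continued fractions with such strings [3] and with conjugate gradients [8] are classical. What matters here is that $\mu$ and its bounds all belong to the same string. They differ only in how many masses are kept and where the string is tied.

**Theorem 3.1.** *Given $1\le k<q$, choose $\mu_*$ and $(l,a)$ from one row of the table.*

| $\mu_*$ | $l$ | $a$ | range of $d$ |
|---|---|---|---|
| $\bar\mu_d(x_k)$ | $k+d$ | $0$ | $0\le d<q-k$ |
| $\underline\mu_d(x_k)$ | $k+d-1$ | $\tau_{k+d}$ | $1\le d\le q-k$ |
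| $\mu(x_k)$ | $q-1$ | $\tau_q$ | |

*Then $1/F(\gamma)=S_k(\gamma;l,a)$. Consequently, for $0<s<\omega_k$,*
$$\operatorname{sign}(\mu_*-s)=\operatorname{sign}\big(1-s^2\chi_kS_k(\omega_k^2-s^2;l,a)\big).\tag{5}$$

*Proof.* By the Cauchy–Schwarz inequality,
$$1/F(\gamma)=\min\{\|Cy\|^2+\gamma\|y\|^2:\ r^TCy=1\}.$$
Let $j\equiv k+d$. In the first row put $p\equiv V_{j+1}y$ and $f_i\equiv r_i^TAp$. Then $y_{i+1}=\pm\pi_i^{1/2}f_i$. So the $f_i$ can serve as variables, $\|y\|^2=\sum\pi_if_i^2$, and the constraint is $f_k=1$.

By (1), the vectors $r_0-r_1,\dots,r_{j-1}-r_j,r_j$ form an orthogonal basis of $\operatorname{range}(U_{j+1})$. Hence
$$\|\bar B_jy\|^2=\|U_{j+1}^TAp\|^2=\sum_{i=1}^j\frac{(f_{i-1}-f_i)^2}{\phi_i^2}+\frac{f_j^2}{\tau_j}.$$
This equals $\int_0^{\tau_0}f'^2$ for the piecewise linear $f$ with $f(\tau_i)=f_i$ and $f(0)=0$.

In the second row $p\equiv V_jy$, so $f_j=0$. The vectors $r_{i-1}-r_i$, $i\le j$, form an orthogonal basis of $\operatorname{range}(AV_j)$, which gives
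$$\|B_jy\|^2=\|Ap\|^2=\int_{\tau_j}^{\tau_0}f'^2.\tag{6}$$

In the third row the minimizer is a multiple of $(A^TA+\gamma I)^{-1}A^Tr_k\in\operatorname{range}(V_q)$, so this row coincides with the second for $j=q$. Lemma 3.1 now gives (5). □

The function $S_k$ is nondecreasing in $\gamma$ and is at least $1/(\tau_k-a)$, its value at $\gamma=0$. Thus (5) implies
$$\frac1{\chi_kS_k(\omega_k^2;l,a)}\le\mu_*^2\le\frac{\tau_k-a}{\chi_k}.\tag{7}$$

We isolate the contribution of the masses by writing
$$S_k(\gamma;l,a)\equiv\frac1{\tau_k-a}+\gamma\,h_k(\gamma;l,a).$$
For $a=0$ and $\gamma=\omega_k^2-s^2$ we have $1-s^2\chi_kS_k=(\gamma/\omega_k^2)(1-s^2\tau_kh_k)$. So for $0<s<\omega_k$,
$$\bar\mu_d(x_k)\le s\iff s^2\tau_k\,h_k(\omega_k^2-s^2;k+d,0)\ge1.\tag{8}$$

**Lemma 3.2.** *The function $h_k(\gamma;l,a)$ is nonincreasing in $\gamma$, nondecreasing in $l$, and nonincreasing in $a$.*

*Proof.* As a minimum of affine functions, $S_k$ is concave in $\gamma$. This gives the first claim, and the second is clear from (4).

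For the third, let $a'<a$, $\ell\equiv\tau_k-a$ and $\ell'\equiv\tau_k-a'$. Let $f$ be a minimizer for $a'$, which we may take nonnegative, and put $c\equiv f(a)$. The function
$$g(\tau)\equiv\big(f(\tau)-c(\tau_k-\tau)_+/\ell\big)_+$$
is admissible for $a$, and $0\le g\le f$. Moreover,
$$\int_a^{\tau_0}g'^2-\frac1\ell\le\int_a^{\tau_0}f'^2-\frac{(1-c)^2}{\ell}\le\int_{a'}^{\tau_0}f'^2-\frac{c^2}{\ell'-\ell}-\frac{(1-c)^2}\ell\le\int_{a'}^{\tau_0}f'^2-\frac1{\ell'}.$$
Adding the mass terms completes the proof. □

The undelayed bound is governed by
$$H_i(\gamma)\equiv h_i(\gamma;i,0)=\min_{f(\tau_i)=1}\Big\{\frac1\gamma\int_{\tau_i}^{\tau_0}f'^2+\sum_{l\le i}\pi_lf(\tau_l)^2\Big\}.\tag{9}$$
Minimizing over $f(\tau_0),f(\tau_1),\dots$ in turn gives
$$H_0=\pi_0,\qquad H_i=\pi_i+\frac1{\gamma\phi_i^2+1/H_{i-1}}.\tag{10}$$

## 4 The delay in $\bar\mu_d(x_k)$

Let
$$K_d\equiv\frac{2(d+1)}{d+2},\qquad\text{so that}\qquad K_0=1,\quad K_{d+1}=\frac4{4-K_d}.$$
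We first compare delayed and undelayed quantities at a fixed $\gamma$.

**Lemma 4.1.** *Given $\gamma>0$ and $k\le j<q$,*
$$\tau_kh_k(\gamma;j,0)\le K_{j-k}\max_{k\le i\le j}\tau_iH_i(\gamma).$$

*Proof.* Put $G_i\equiv1/S_i(\gamma;j,0)$. For $i<j$, minimize the energy in (4), with $(l,a)=(j,0)$, over all values of $f$ other than $f_i\equiv f(\tau_i)$ and $f_{i+1}\equiv f(\tau_{i+1})$. This leaves the quadratic form
$$\gamma H_if_i^2+(f_i-f_{i+1})^2/\phi_{i+1}^2+wf_{i+1}^2$$
for some $w>0$. The diagonal entries of the inverse of its matrix are $G_i$ and $G_{i+1}$. The Schur complement formula therefore gives
$$G_i=p_i\phi_{i+1}^2+p_i^2G_{i+1},\qquad p_i\equiv\frac1{1+\gamma\phi_{i+1}^2H_i}.\tag{11}$$

Let $c\equiv\gamma\max_{k\le i\le j}\tau_iH_i$. We show by downward induction that
$$G_i\ge\frac{\tau_i}{1+K_{j-i}\,c},\qquad k\le i\le j.$$
For $i=k$ this is the lemma. For $i=j$ it holds because $1/G_j=1/\tau_j+\gamma H_j$.

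For the induction step write $K\equiv K_{j-i-1}$, $K'\equiv4/(4-K)$ and $\xi\equiv\phi_{i+1}^2/\tau_i$. Then $p_i\ge1/(1+\xi c)$ and $\tau_{i+1}=(1-\xi)\tau_i$, so (11) gives
$$\frac{G_i}{\tau_i}\ge\frac{\xi}{1+\xi c}+\frac{1-\xi}{(1+\xi c)^2(1+Kc)}=\frac{1+\xi Kc+\xi^2c(1+Kc)}{(1+\xi c)^2(1+Kc)}.$$
We need the right-hand side to be at least $1/(1+K'c)$. After clearing denominators and multiplying by $(4-K)/c$, this requirement becomes
$$(2-K)^2-(2-K)(4-K+2Kc)\,\xi+(1+Kc)(4-K+Kc)\,\xi^2\ge0.$$
The discriminant of this quadratic in $\xi$ is $-K(2-K)^2(4-K+4c)<0$, so the inequality holds. □

**Theorem 4.1.** *Given $k\ge1$ and $d\ge0$ with $k+d<q$,*
$$\min_{k\le i\le k+d}\bar\mu_0(x_i)\le\sqrt{\frac{2(d+1)}{d+2}}\ \bar\mu_d(x_k).\tag{12}$$
*For each $k$, $d$ and $\theta$, no smaller constant is valid for all $A$ and $b$.*

*Proof.* Let $j\equiv k+d$, $s\equiv\bar\mu_d(x_k)$ and $\hat s\equiv\sqrt{K_d}\,s$. Since $\bar\mu_0(x_i)\le\omega_i$, we may assume that $\hat s<\omega_i$ for $k\le i\le j$.

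Put $\gamma\equiv\omega_k^2-s^2$. By (8) and Lemma 4.1, some $i$ in this range satisfies $\hat s^2\tau_iH_i(\gamma)\ge1$. As $0<\omega_i^2-\hat s^2\le\gamma$, Lemma 3.2 gives $\hat s^2\tau_iH_i(\omega_i^2-\hat s^2)\ge1$. By (8), $\bar\mu_0(x_i)\le\hat s$.

To prove sharpness, let $T$ be large and put $\chi\equiv\theta^{-2}+\sum_{l=1}^kl^2$. Apply Lemma 2.1 with $q=j+1$, $\tau_q=0$, $\tau_k=T$, $\pi_k=1$, and
$$\tau_i=(k-i+1)T,\quad\pi_i=T^{-2}\qquad(i<k),$$
$$\phi_i^2=\frac{\chi}{(j-i+1)T},\quad\pi_i=\frac1{j-i+2}\qquad(k<i\le j).$$
As $T\to\infty$, we have $\tau_i/T\to1$ and, by (2), $\chi_i\to\chi$ for $k\le i\le j$.

Suppose that $\gamma\chi/T\to1$. Then (10) gives $H_i(\gamma)\to1$ for $k\le i\le j$, and so $\gamma G_j\to1$. With $t\equiv j-i\ge1$ we have $\gamma\phi_{i+1}^2\to1/t$ and $p_i\to t/(t+1)$. By (11) and induction,
$$\gamma G_i\to\frac1{t+1}+\frac{t^2}{(t+1)^2K_{t-1}}=\frac1{K_t}.$$
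Thus $h_k(\gamma;j,0)\to K_d$. Applying (8) with $s^2$ equal to an arbitrary fixed multiple of $1/T$, we obtain $T\bar\mu_0^2(x_i)\to1$ for $k\le i\le j$, and $T\bar\mu_d^2(x_k)\to1/K_d$. □

The minimum in (12) cannot be replaced by its first or its last term. Take $d=1$ in this construction, but with $\pi_j=z$ and $\phi_j^2=\chi/(zT)$. The same calculation gives
$$T\bar\mu_0^2(x_k)\to1,\qquad T\bar\mu_0^2(x_{k+1})\to\frac{1+z}{z(2+z)},\qquad T\bar\mu_1^2(x_k)\to\frac2{2+z}.$$
The delayed bound is arbitrarily smaller than the first of these for large $z$, and than the second for small $z$.

## 5 The delay in $\underline\mu_d(x_k)$

We first show that the lower bound is determined, up to a factor $\sqrt2$, by the upper bound and the energy norm estimate. In this section all estimates refer to $x_k$.

**Theorem 5.1.** *Given $k,d\ge1$ with $k+d\le q$,*
$$\max\Big\{\frac{\chi_k}{\lambda_d^2},\frac1{\bar\mu_{d-1}^2}\Big\}\le\frac1{\underline\mu_d^2}\le\frac{\chi_k}{\lambda_d^2}+\frac1{\bar\mu_{d-1}^2}.$$

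*Proof.* The first inequality follows from (3) and (7). For the second we may assume that $\underline\mu_d<\bar\mu_{d-1}$. Take $s$ strictly between these numbers, and put $l\equiv k+d-1$ and $\gamma\equiv\omega_k^2-\underline\mu_d^2$. By (5), Lemma 3.2 and (8),
$$\frac1{\underline\mu_d^2}-\frac{\chi_k}{\lambda_d^2}=\chi_k\gamma\,h_k(\gamma;l,\tau_{k+d})\le\tau_k\,h_k(\omega_k^2-s^2;l,0)<\frac1{s^2}.$$
Now let $s\to\bar\mu_{d-1}$. □

The next theorem says that a delay which is adequate for the energy norm is also adequate for the backward error.

**Theorem 5.2.** *Given $k,d\ge1$ with $k+d\le q$,*
$$\frac{\underline\nu_d}{\nu}\ge\frac{\lambda_d}{\|P_Ar_k\|},\qquad\frac{\underline\mu_d}{\mu}\ge\frac{\sqrt3}2\,\frac{\lambda_d}{\|P_Ar_k\|}.$$
*The constant $\sqrt3/2$ is the best that holds in general. It can be replaced by $1$ when $\mu\le\omega_k/\sqrt2$.*

*Proof.* Write $\underline h(\gamma)\equiv h_k(\gamma;k+d-1,\tau_{k+d})$ and $h(\gamma)\equiv h_k(\gamma;q-1,\tau_q)$. Lemma 3.2 gives $\underline h\le h$. The first inequality follows because, by Theorem 3.1,
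$$\frac{\lambda_d^2}{\chi_k\underline\nu_d^2}=1+\lambda_d^2\omega_k^2\,\underline h(\omega_k^2)\le1+\|P_Ar_k\|^2\omega_k^2\,h(\omega_k^2)=\frac{\|P_Ar_k\|^2}{\chi_k\nu^2}.$$

For the second, we may assume that $\underline\mu_d<\mu$. Put
$$\underline z\equiv\frac{\underline\mu_d^2}{\omega_k^2},\qquad z\equiv\frac{\mu^2}{\omega_k^2},\qquad\underline\eta\equiv\frac{\chi_k\underline\mu_d^2}{\lambda_d^2},\qquad\eta\equiv\frac{\chi_k\mu^2}{\|P_Ar_k\|^2}.$$
By (7), $0<\underline z<z\le\eta\le1$. We must bound $\underline\eta/\eta$ from below. The function $\Phi(t)\equiv\tau_k\omega_k^2\,h((1-t)\omega_k^2)$ is nondecreasing on $(0,1)$, and (5) together with $\underline h\le h$ gives
$$1-\underline\eta\le\underline z(1-\underline z)\,\Phi(\underline z).\tag{13}$$

If $z\le1/2$, the right-hand side is at most $z(1-z)\Phi(z)$, which equals $1-\eta$ by (5). Hence $\underline\eta\ge\eta$.

If $z>1/2$, take $\max\{\underline z,1/2\}<z'<z$ and put $\eta'\equiv\eta z'/z\in[z',1)$. By (5),
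$$\Phi(\underline z)\le\Phi(z')<\frac{1-\eta'}{z'(1-z')}\le\frac{1-\eta'}{\eta'(1-\eta')}=\frac1{\eta'}.$$
Letting $z'\to z$ and using (13), we get $\underline\eta\ge1-1/(4\eta)$. This is at least $3\eta/4$, because $(3\eta-1)(1-\eta)\ge0$.

For sharpness take $\theta=1$, $k=d=1$, $(\tau_0,\dots,\tau_3)=(2,1,\frac13,0)$, $\pi_1=1$ and $\pi_0=\pi_2\to0$. Then $\chi_1,\omega_1\to1$. The function $S_1$ tends to $\frac32+\gamma$ for $\underline\mu_1$ and to $1+\gamma$ for $\mu$. By (5), $\underline\mu_1^2\to\frac12$ and $\mu\to1$, while $\lambda_1^2/\|P_Ar_1\|^2=\frac23$. □

By (7), the condition $\mu\le\omega_k/\sqrt2$ holds once $\|P_Ar_k\|\le\|r_q\|$. The adaptive choices of $d$ in [11, 14] are heuristic, but whenever they succeed for $\lambda_d$, Theorem 5.2 transfers their accuracy to $\underline\nu_d$ and $\underline\mu_d$.

## 6 Estimating $\bar\mu_0(x_k)$ efficiently

Theorem 4.1 calls for $\bar\mu_0$ at every step. Since $\omega_k$ changes with $k$, the recurrence (10) would have to be restarted each time. We avoid this by using each $\omega_i$ only when it is first available:
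$$\tilde H_0\equiv\pi_0,\qquad\tilde H_i\equiv\pi_i+\frac1{\omega_i^2\phi_i^2+1/\tilde H_{i-1}}.\tag{14}$$
To our recollection, the device of letting the shift vary within one recurrence is already used in [7], and we claim no novelty for it. Our contribution is to bound what it loses. The loss is controlled by
$$\delta_k\equiv\sum_{i<k}\pi_i(\tau_i-\tau_k)=\|B_k^\dagger\|_F^2.$$
The last equality follows from (6), which shows that the $(i+1)$-st diagonal entry of $(B_k^TB_k)^{-1}$ is $\max_y y_{i+1}^2/\|B_ky\|^2=\pi_i(\tau_i-\tau_k)$.

Define
$$\zeta_k\equiv\min\big\{\omega_k,\ (\tau_k\tilde H_k)^{-1/2},\ \delta_k^{-1/2}\big\}.$$
Algorithm 1 computes $\zeta_k$ in $\mathcal O(1)$ flops and storage per iteration. Its update of $\chi_k$ follows from (2).

**Algorithm 1** (scalar updates added to LSQR)

- Initialize: $M_0=\tilde H_0=\pi_0$, $\ \delta_0=0$, $\ \chi_0=\theta^{-2}$.
- For $k=1,2,\dots$, while $A^Tr_k\neq0$:
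  - $\delta_k=\delta_{k-1}+\phi_k^2M_{k-1}$ and $M_k=M_{k-1}+\pi_k$;
  - $\chi_k=\chi_{k-1}+\phi_k^2(\delta_{k-1}+\delta_k)$ and $\omega_k^2=\tau_k/\chi_k$;
  - compute $\tilde H_k$ from (14), and then $\zeta_k$.

**Theorem 6.1.** *Given $1\le k<q$,*
$$\mu(x_k)\le\bar\mu_0(x_k)\le\zeta_k\le\sqrt{7/2}\ \bar\mu_0(x_k).$$

*Proof.* Put $a_i\equiv\tau_i-\tau_k$. We first show that $\bar\mu_0(x_k)\le s$ for each of the three numbers $s$ that define $\zeta_k$. This is clear if $s\ge\omega_k$. Otherwise, by (8), we need $s^2\tau_kH_k(\gamma)\ge1$, where $\gamma\equiv\omega_k^2-s^2$.

Since $\omega_i^2\ge\gamma$ for $1\le i\le k$, comparing (10) and (14) gives $H_k(\gamma)\ge\tilde H_k$. This settles the case $s^{-2}=\tau_k\tilde H_k$.

Now let $s^{-2}=\delta_k$. Take any $f$ with $f(\tau_k)=1$, and put $D\equiv\int_{\tau_k}^{\tau_0}f'^2$ and $E\equiv\sum_{i\le k}\pi_if(\tau_i)^2$. Then $1\le f(\tau_i)+\sqrt{a_iD}$. Multiply by $\pi_ia_i$ and sum over $i<k$. By (2) and the Cauchy–Schwarz inequality,
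$$\delta_k\le\|x_k\|\big(\sqrt E+\sqrt{\delta_kD}\big)\le\sqrt{\chi_k(1+\gamma\delta_k)(E+D/\gamma)}.$$
Here $\chi_k(1+\gamma\delta_k)=\tau_k\delta_k$. Thus (9) gives $\tau_kH_k(\gamma)\ge\delta_k$, as required.

We turn to the last inequality. Define
$$\rho\equiv\frac{\delta_k}{\chi_k}+\frac1{2\tau_k},\qquad w(\tau)\equiv\big(1-\rho(\tau-\tau_k)\big)_+ .$$
For $1\le i\le k$, (2) and the Cauchy–Schwarz inequality give
$$\sqrt{\chi_i\chi_k}\ge\theta^{-2}+\sum_{l<k}\pi_l(a_l-a_i)_+a_l\ge\chi_k-a_i\delta_k.$$
Also $\sqrt{\tau_k/\tau_i}\ge1-a_i/(2\tau_k)$. When $w(\tau_i)>0$ both lower bounds are positive, and multiplying them shows that $w(\tau_i)\le\omega_k/\omega_i$. As $w$ is nonincreasing,
$$w\le\omega_k/\omega_i\quad\text{on }[\tau_i,\tau_{i-1}].\tag{15}$$

Just as (10) evaluates (9), the recurrence (14) evaluates
$$\tilde H_k=\min_{g(\tau_k)=1}\Big\{\sum_{i=1}^k\frac1{\omega_i^2}\int_{\tau_i}^{\tau_{i-1}}g'^2+\sum_{i=0}^k\pi_ig(\tau_i)^2\Big\}.$$
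Let $g$ be the minimizer and put $f\equiv wg$. On the interval where $w>0$ we have $f'^2=w^2g'^2+(ww'g^2)'$. The function $ww'g^2$ equals $-\rho$ at $\tau_k$ and is nonpositive at the other end of that interval. Hence
$$\int_{\tau_k}^{\tau_0}f'^2\le\int_{\tau_k}^{\tau_0}w^2g'^2+\rho.$$
Inserting $f$ in (9), and using (15) and $0\le w\le1$, we get $H_k(\omega_k^2)\le\tilde H_k+\rho/\omega_k^2$. Finally, by (7),
$$\frac1{\bar\mu_0^2(x_k)}\le\frac1{\omega_k^2}+\tau_kH_k(\omega_k^2)\le\frac3{2\omega_k^2}+\tau_k\tilde H_k+\delta_k\le\frac7{2\zeta_k^2}.\qquad\square$$

In particular, $\mu(x_k)\le1/\|B_k^\dagger\|_F$. The third stopping rule of Paige and Saunders [13], which was intended for regularization, halts LSQR when the condition estimate $\|B_k\|_F\|B_k^\dagger\|_F$ reaches a limit CONLIM. We see that it is also a rigorous backward error test, since it guarantees $\mu(x_k)\le\|A\|_F/\mathrm{CONLIM}$.

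## 7 Near optimal stopping criteria

We now compare the undelayed bounds with the best conclusion that can be drawn from $j$ steps of LSQR. We allow prior information in the form of an interval $\mathcal I$ that contains the singular values of $A$, and a set $\mathcal J$ that contains the minimal residual norm. Having no prior information means $\mathcal I=(0,\infty)$ and $\mathcal J=[0,\infty)$.

For $1\le j<q$, let $\mathcal A_j$ be the set of full column rank matrices $A'\in\mathbb R^{m\times n}$ that agree with the prior information and, with the same $b$, yield the same $U_{j+1}$, $V_{j+1}$ and $\bar B_j$. All of them share the iterates $x_1,\dots,x_j$. Writing $\mu_{A'}$ for the backward error with respect to $(A',b)$, define
$$\varepsilon_j^*\equiv\min_{1\le k\le j}\ \sup_{A'\in\mathcal A_j}\mu_{A'}(x_k),\qquad\Lambda_j\equiv\sup_{A'\in\mathcal A_j}\|P_{A'}r_j\|.$$

Consider a rule that sees only these data and returns one of $x_1,\dots,x_j$. If it is never to return an iterate with $\mu>\varepsilon$, it can stop at step $j$ only when $\varepsilon_j^*\le\varepsilon$, whatever its cost and its choice of delays. Likewise, $\Lambda_j$ is the best upper bound on the energy norm of the error that these data allow. Bounding that norm from spectral information is the purpose of Gauss–Radau quadrature [12].

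**Theorem 7.1.** *Given $1\le j<q$, let $\bar\mu^{\min}_j\equiv\min_{1\le i\le j}\bar\mu_0(x_i)$ and $\zeta_j^{\min}\equiv\min_{1\le i\le j}\zeta_i$.*

*(a) With no prior information,*
$$\varepsilon_j^*\le\bar\mu_j^{\min}\le\sqrt{\frac{2j}{j+1}}\ \varepsilon_j^*,\qquad\varepsilon_j^*\le\zeta_j^{\min}\le\sqrt7\,\varepsilon_j^*,$$
*and the constant $\sqrt{2j/(j+1)}$ is sharp.*

*(b) For any $\mathcal I$ and $\mathcal J$,*
$$\varepsilon_j^*\le\min\Big\{\frac{\Lambda_j}{\sqrt{\chi_j}},\bar\mu_j^{\min}\Big\}\le\sqrt3\,\varepsilon_j^*,\qquad\varepsilon_j^*\le\min\Big\{\frac{\Lambda_j}{\sqrt{\chi_j}},\zeta_j^{\min}\Big\}\le\sqrt8\,\varepsilon_j^*.$$

*Proof.* The left-hand inequalities follow from (3), (7) and Theorem 6.1, applied to each member of $\mathcal A_j$. Write $U\equiv U_{j+1}$ and $V\equiv V_{j+1}$.

(a) Let $\tilde U$ and $\tilde V$ each have $n-j-1$ orthonormal columns, orthogonal to $U$ and $V$ respectively. The matrix $A'\equiv U\bar B_jV^T+\tilde U\tilde V^T$ belongs to $\mathcal A_j$. For this matrix LSQR terminates at step $j+1$ with zero residual.

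By Theorem 3.1, both $\mu_{A'}(x_k)$ and $\bar\mu_{j-k}(x_k)$ correspond to $(l,a)=(j,0)$, so they are equal. With (3), this gives
$$\varepsilon_j^*=\min_{1\le k\le j}\bar\mu_{j-k}(x_k).$$
The inequalities now follow from Theorems 4.1 and 6.1. Sharpness follows from the example in Theorem 4.1 with $k=1$ and $d=j-1$.

(b) Take any $A'\in\mathcal A_j$. Let $\mathcal W\equiv P_{A'}\operatorname{range}(U)$, with orthogonal projector $P_{\mathcal W}$. Since $A'^TU=V\bar B_j^T$, the matrix $A'^T$ maps $\mathcal W$ bijectively onto $\operatorname{range}(V)$. It follows that $A'$ maps $\operatorname{range}(V)^\perp$ bijectively onto $\operatorname{range}(A')\cap\mathcal W^\perp$. Define
$$A''\equiv P_{\mathcal W}A'VV^T+A'(I-VV^T).$$
This is the orthogonal direct sum of the adjoint of $A'^T|_{\mathcal W}$ and a restriction of $A'$. Hence its singular values lie in $[\sigma_{\min}(A'),\sigma_{\max}(A')]$, and its range is that of $A'$.

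The columns of $A'V_j=P_{A'}UB_j$ lie in $\mathcal W$, so $A''V_j=A'V_j$. Also $P_{\mathcal W}U=P_{A'}U$, so $A''^TU=A'^TU$. Therefore $A''\in\mathcal A_j$.

Since $P_{A''}b\in\mathcal W=A''\operatorname{range}(V)$, LSQR applied to $A''$ terminates at step $j+1$. For $1\le k\le j$, apply Theorem 5.1 to $A''$ with $d=j+1-k$, for which $\underline\mu_d=\mu$. Together with Theorem 4.1, this gives
$$\frac1{\mu_{A''}^2(x_k)}\le\frac{\chi_k}{\|P_{A'}r_k\|^2}+\frac1{\bar\mu_{j-k}^2(x_k)}\le\frac{\chi_j}{\|P_{A'}r_j\|^2}+\frac2{(\bar\mu_j^{\min})^2}.$$
As $A'$ and $k$ were arbitrary,
$$\frac1{(\varepsilon_j^*)^2}\le\frac{\chi_j}{\Lambda_j^2}+\frac2{(\bar\mu_j^{\min})^2}\le\frac{\chi_j}{\Lambda_j^2}+\frac7{(\zeta_j^{\min})^2},$$
which proves both right-hand inequalities. □

The standard upper bounds $\omega_i$, $\|A^Tr_i\|/\|r_i\|$ and $\|P_Ar_i\|/\sqrt{\chi_i}$ admit no such guarantee, even when all three are known exactly. In Lemma 2.1 take $q=j+1$, $\tau_q=0$, and $\pi_i=1$, $\tau_i=T+(j-i)/T^2$ for $i\le j$. Let $\theta=1$ and $T\to\infty$. The least of these bounds over $1\le i\le j$ is asymptotic to $T^{-1/2}$. But $\tilde H_j\to j+1$, so in the limit $\zeta_j$ is smaller by the factor $\sqrt{j+1}$.

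## 8 Conclusion

The delay in the bounds of [9] serves two purposes. For measuring the backward error of a given iterate it can be essential, and a delay that suffices for $\lambda_d$ also suffices for $\underline\nu_d$ and, up to a factor $\sqrt3/2$, for $\underline\mu_d$. For certifying that some iterate is acceptable, it is worth less than a factor $\sqrt2$ in the tolerance.

The test $\zeta_k\le\varepsilon$ has no delay, needs a few scalar operations per step, and never accepts an iterate with $\mu>\varepsilon$. It is triggered no later than any reliable rule that sees only the bidiagonalization can certify the tolerance $\varepsilon/\sqrt7$. Prior bounds on the singular values or on the minimal residual help, beyond a constant factor, only through the bound they give on $\|P_Ar_k\|$.

These results compare tolerances, not iteration counts at equal tolerance. They concern rules that return an LSQR iterate, and they assume exact arithmetic. We have not analysed rounding errors or carried out numerical experiments.

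## References

[1] X.-W. Chang, C. C. Paige, and D. Titley-Peloquin. Stopping criteria for the iterative solution of linear least squares problems. *SIAM J. Matrix Anal. Appl.*, 31(2):831–852, 2009.

[2] E. N. Epperly, M. Meier, and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. *Comm. Pure Appl. Math.*, 79(2):293–339, 2026.

[3] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, revised edition, 2002.

[4] S. Gratton, P. Jiránek, and D. Titley-Peloquin. On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems. *SIAM J. Matrix Anal. Appl.*, 33(3):822–836, 2012.

[5] S. Gratton, P. Jiránek, and D. Titley-Peloquin. Simple backward error bounds for linear least-squares problems. *Linear Algebra Appl.*, 439(1):78–89, 2013.

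[6] E. Hallman. A variational equation and lower bound for the linear least-squares backward error. arXiv:2605.09211, 2026.

[7] E. Hallman and M. Gu. LSMB: Minimizing the backward error for least-squares problems. *SIAM J. Matrix Anal. Appl.*, 39(3):1295–1317, 2018.

[8] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Stand.*, 49(6):409–436, 1952.

[9] P. Jiránek and D. Titley-Peloquin. Estimating the minimal backward error in LSQR. Technical Report TR-PA-09-77, CERFACS, 2009. Journal version: *SIAM J. Matrix Anal. Appl.*, 31(4):2055–2074, 2010.

[10] R. Karlson and B. Waldén. Estimation of optimal backward perturbation bounds for the linear least squares problem. *BIT*, 37(4):862–869, 1997.

[11] G. Meurant, J. Papež, and P. Tichý. Accurate error estimation in CG. *Numer. Algorithms*, 88, 2021. arXiv:2101.03931.

[12] G. Meurant and P. Tichý. The behaviour of the Gauss-Radau upper bound of the error norm in CG. arXiv:2209.14601, 2022.

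[13] C. C. Paige and M. A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Software*, 8(1):43–71, 1982.

[14] J. Papež and P. Tichý. Estimating the error in CG-like algorithms for least-squares and least-norm problems. arXiv:2305.02044, 2023.

[15] B. Waldén, R. Karlson, and J.-g. Sun. Optimal backward perturbation bounds for the linear least squares problem. *Numer. Linear Algebra Appl.*, 2(3):271–286, 1995.
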